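# How Far State Similarity Can Be Relaxed in Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state aggregation in finite ergodic Markov decision processes (MDPs) with Lipschitz rewards, in which one step may stretch expected distances by a factor $c\in[1,2]$. Let $\kappa$ bound the mixing time (Kemeny's constant) of all policies. We consider the error in the optimal average reward and the loss of the best policy that is constant on blocks of diameter below $\varepsilon$. For $c=1$ both are $O(\varepsilon\kappa^{3/2})$, and we construct MDPs in which both are $\Omega(\varepsilon\kappa^{3/2}/\log\kappa)$ for small $\varepsilon$. With a single action the error is only $O(\varepsilon\kappa)$. For fixed $c\in(1,2]$ the worst-case coefficient of $\varepsilon$ is $e^{\Theta(\kappa)}$.

## 1 Introduction

Ortner [1] showed that consistent aggregation with respect to an *adequate* pseudometric causes a loss linear in the block diameter $\varepsilon$ and in the mixing time $\kappa$. Ortner, Maillard and Ryabko [2] later obtained matching upper and lower bounds in terms of the diameter of the MDP. Both papers need the states of a block to have almost the same probability of entering any given block. The last open problem of [1] asks what happens if states at distance $\varepsilon$ merely lead to states at distance $c\varepsilon$, and suggests that partitions are then no longer usable.

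We read this condition in expectation, that is, as a Lipschitz condition in the Kantorovich distance [3]. This covers the fixed point metrics of Ferns et al. [4], for which $c>1$. For $c<1$ the bias function has Lipschitz constant at most $1/(1-c)$, which gives average reward bounds linear in $\varepsilon$ [5, 6]. For discounted MDPs in which expansion outweighs discounting, there are Hölder estimates [7] and bounds with an additive error [8]. We know of no earlier result that determines the coefficient of $\varepsilon$ in terms of the mixing time when $c\ge1$.

We show that partitions do remain usable, and we determine the price. For $1\le c\le2$ the worst-case coefficient of $\varepsilon$ is $1+c+\dots+c^{T-1}$, where
$$
\frac{\kappa\sqrt H}{\log(H+2)}\;\lesssim\;T\;\lesssim\;\kappa\sqrt H,\qquad H:=\min\Big\{\kappa,\frac1{c-1}\Big\}.
$$
One might expect errors to propagate for about $\kappa$ steps. This is correct for Markov chains, but false for MDPs. In particular, no bound of the form $O(\varepsilon\kappa)$ holds under relaxed similarity, even for $c=1$ and consistent partitions.

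Section 2 collects definitions and two facts about mixing times. Section 3 gives the lower bound and Sect. 4 the upper bound. Section 5 treats Markov chains, and shows that the optimal policy of the aggregated MDP can be exponentially worse than the best policy constant on blocks. Section 6 lists open problems.

## 2 Preliminaries

An MDP $\mathcal M=\langle S,A,p,r\rangle$ has $n$ states, finitely many actions, transition probabilities $p_a(s,s')$ and mean rewards $r_a(s)\in[0,1]$. We assume it is *ergodic*: every policy $\pi:S\to A$ induces an irreducible chain. We write $\rho_\pi$ for the average reward of $\pi$ and $\rho^*$ for its maximum. There is a *bias function* $h$ with
$$
\rho^*+h(s)=\max_a\big(r_a(s)+p_ah(s)\big),\tag{1}
$$
and any solution of (1) identifies $\rho^*$ [9].

**Definition 1.** For an irreducible chain with stationary distribution $\mu$, let $m_{ss'}$ be the mean hitting times, with $m_{ss}=0$. Its *mixing time* is $1+\sum_{s'}\mu(s')m_{ss'}$, which does not depend on $s$. The maximum over all policies of $\mathcal M$ is denoted by $\kappa_{\mathcal M}$.

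This is the parameter of [1]. If the transition matrix has eigenvalues $1,z_2,\dots,z_n$, the mixing time equals $1+\sum_i(1-z_i)^{-1}$ and is at least $(n+1)/2$ [10].

**Definition 2.** A pseudometric $d$ on $S$ is *$c$-relaxed* if for all $s,s',a$,
$$
|r_a(s)-r_a(s')|\le d(s,s'),\qquad W_d\big(p_a(s,\cdot),p_a(s',\cdot)\big)\le c\,d(s,s').
$$
Here $W_d$ is the least expected distance under a coupling of the two distributions.

Throughout, $\eta:=c-1\in[0,1]$, $\kappa\ge\kappa_{\mathcal M}$, and $H:=\min\{\kappa,1/\eta\}$. We put
$$
L_c(T):=\frac{c^T-1}{c-1},\qquad L_1(T):=T.
$$
The function $L_c$ is convex with $L_c(0)=0$, and hence superadditive. Constants in $O(\cdot)$ are absolute.

**Definition 3.** An *$\varepsilon$-partition* is a partition of $S$ into blocks of diameter less than $\varepsilon$. The *aggregated MDP* $\widehat{\mathcal M}$ has the blocks as states, and averages rewards and block transition probabilities uniformly over each block. Its optimal average reward is $\widehat\rho^*$. A policy on $\mathcal M$ is *uniform* if it is constant on blocks, and $\rho^{\rm u}$ is the largest average reward of a uniform policy.

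A partition is *consistent* [1] if each block is a maximal set of diameter less than $\varepsilon$. The partitions in our examples are consistent. The upper bounds do not need this.

For a transition matrix $P$ let $G_N(s):=\sum_{t<N}P^t(s,s)$. From any initial state, the expected number of visits to $s$ before time $N$ is at most $G_N(s)$.

**Lemma 1.** *If $P$ has mixing time at most $\kappa$, then $\sum_sG_N(s)\le N+2\kappa$.*

*Proof.* Let $\Pi:=\mathbf 1\mu$ and $Z:=(I-P+\Pi)^{-1}$. Then $\sum_{t<N}(P^t-\Pi)=(I-P^N)Z$ and $Z_{ss}-Z_{s's}=\mu(s)m_{s's}$ [11]. Therefore
$$
\sum_sG_N(s)-N=\sum_{s,s'}\mu(s)P^N(s,s')\,m_{s's}.
$$
Insert $m_{s's}\le\sum_x\mu(x)(m_{s'x}+m_{xs})$. Each of the two resulting sums is at most $\kappa$. □

For $B\subsetneq S$ let $e(B)$ be the largest expected exit time from $B$, over all initial states and all randomized, history-dependent ways of choosing actions. Since every policy leaves $B$, the maximum is finite and is attained by a policy [9].

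**Lemma 2.** *(i) If $B,B'$ are disjoint and nonempty, then $\min\{e(B),e(B')\}\le2\kappa$.*

*(ii) For an integer $1\le N\le\kappa$, any family of disjoint sets with $e(B)\ge N/2$ has at most $9\kappa/N$ members.*

*Proof.* By disjointness, a single policy attains $e(B)$ for all the sets concerned.

In (i), one of the sets, say $B$, has $\mu(B)\le1/2$. Its maximizing initial state $s$ satisfies $\kappa\ge\sum_{s'\notin B}\mu(s')m_{ss'}\ge e(B)/2$.

In (ii), the exit time $\sigma$ from the maximizing state satisfies
$$
e(B)\le\mathbb E\min\{\sigma,N\}+\mathbb P(\sigma>N)\,e(B)\le\big(1+e(B)/N\big)\,\mathbb E\min\{\sigma,N\}.
$$
Hence $\sum_{s\in B}G_N(s)\ge\mathbb E\min\{\sigma,N\}\ge N/3$, and Lemma 1 applies. □

## 3 A Lower Bound on the Loss by Aggregation

**Theorem 1.** *There is an absolute constant $C_0>0$ with the following property. For $c\in[1,2]$, $\kappa\ge36$ and all sufficiently small $\varepsilon>0$ (depending on $c,\kappa$), there are an MDP with $\kappa_{\mathcal M}\le\kappa$, a $c$-relaxed ultrametric and a consistent $\varepsilon$-partition such that*
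$$
\rho^*-\widehat\rho^*=\rho^*-\rho^{\rm u}\;\ge\;\varepsilon\,L_c\Big(\frac{C_0\,\kappa\sqrt H}{\ln(H+2)}\Big).
$$

The example is a machine whose parts have very different sizes. A small defect matters for about $\tau$ steps and occasionally causes the next larger defect. Along $k$ parts this creates a horizon of order $k\tau$.

If all $k$ defects could be made long-lived by one policy, the mixing time would also be of order $k\tau$. We prevent this by forcing each policy to decide, for every two defects, which one survives when they meet. These decisions form a tournament, and the mixing time drops to order $\tau\log k+k^2$.

### 3.1 A Repair Problem

Fix integers $k,\nu\ge1$, a real $\tau\ge2(k+1)$ and a small $q>0$. The parts $1,\dots,m$, where $m:=\nu k$, are divided into $\nu$ consecutive groups of size $k$. Set
$$
\delta_j:=q^j,\qquad\beta:=\Big(\frac2\tau+\eta\Big)(1-2q),\qquad\lambda_0:=0,\quad\lambda_j:=\frac\tau2\Big(\frac12+\beta\lambda_{j-1}\Big).
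$$
The price of repairing part $j$ is $v_j:=\lambda_j\delta_j$. We let $v_0=v_\infty=\delta_\infty=0$.

**States.** A state is a pair $(g,F)$, where $g$ is a group and $F$ is a set of at most two broken parts of $g$. States in different groups have distance 1, and
$$
d\big((g,F),(g,F')\big):=\delta_{\min(F\triangle F')},\qquad\min\varnothing:=\infty.
$$
This is an ultrametric. For a part $j$ of group $g$ write $x_j:=(g,\varnothing)$ and $y_j:=(g,\{j\})$. Let $u$ be the average of the point mass at $x_m$ and the uniform distribution.

**Transitions.** The actions are $0,1,\dots,m$. Action $a$ in $(g,F)$ leaves the *residual defect* $j:=\min(F\setminus\{a\})$. With $J:=\{j\}\setminus\{\infty\}$, the next state is

- drawn from $u$, with probability $1/\tau$;
- $(g,J\cup\{i\})$, with probability $1/\tau$ for each part $i$ of $g$;
- $(g,J)$ otherwise.

If $2\le j<\infty$, we then modify this distribution by moving mass $\beta q$ from $x_{j-1}$ to $y_{j-1}$. For small $q$ all transition probabilities are positive.

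**Rewards.** Put $h(g,F):=-\sum_{i\in F}v_i$ and $b_g:=\big(\sum_{i\in g}v_i-\mathbb E_uh\big)/\tau$. With $j$ the residual defect, let
$$
r_a(g,F):=\tfrac12+b_g-v_a-\chi\delta_j,\qquad\chi:=\begin{cases}1/2&\text{if }1\le a<j,\\1&\text{otherwise.}\end{cases}
$$

As $q\to0$, the numbers $\lambda_1,\dots,\lambda_m$ have finite positive limits. So for small $q$ the rewards lie in $[0,1]$, and
$$
v_{i'}\le\min\{v_i,\delta_i/2\}\qquad\text{for }1\le i<i'.\tag{2}
$$
Call the resulting MDP $\mathcal M_0$.

**Lemma 3.** *For small $q$, the metric $d$ is $c$-relaxed, and $\mathcal M_0$ has optimal average reward $1/2$ with bias $h$. The maximum in (1) is attained by action $\min F$, or by action $0$ if $F=\varnothing$.*

*Proof.* The conditions of Definition 2 are trivial for states in different groups. Take two states $s,s'$ of one group, with residual defects $j,j'$ under $a$. If $j=j'$, their rewards and transitions agree. Otherwise let $j<j'$. Then $j\in F\triangle F'$, so $\delta_j\le d(s,s')$, and the rewards differ by at most $\delta_j$.

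Couple the unmodified transitions by making the same random choice for both states. The resulting distance is $0$ after a draw from $u$, is $\delta_{j'}\le q\delta_j$ if part $j$ is added, and is $\delta_j$ otherwise. The two modifications cost at most $\beta\delta_j+\beta q\delta_j$. Hence
$$
W_d\le\Big(1-\frac2\tau+\frac q\tau+\beta(1+q)\Big)\delta_j\le\Big(c-\frac q\tau\Big)\delta_j.\tag{3}
$$

For a finite residual defect $j$, the recursion for $\lambda_j$ gives
$$
p_ah(g,F)=-b_g-\Big(1-\frac2\tau\Big)v_j-\beta q\,v_{j-1}=-b_g-v_j+\frac{\delta_j}2.
$$
The last expression is also correct for $j=\infty$. Thus
$$
r_a+p_ah=\tfrac12-v_a-v_j-\big(\chi-\tfrac12\big)\delta_j.
$$
For the stated action this equals $\frac12+h(g,F)$. If $F=\varnothing$, no action gives more. If $F\neq\varnothing$, any other action leaves $j=\min F$, and by (2) the term $v_a+(\chi-\frac12)\delta_j$ is at least the price of a second element of $F$. So (1) holds. □

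### 3.2 Two Similar States

Let $0<\xi\le q/\tau$. We obtain $\mathcal M$ from $\mathcal M_0$ by splitting $x_m$ into twins $x^+,x^-$. Each twin receives half of every transition into $x_m$ and inherits its rewards, transitions and distances. Set $d(x^+,x^-):=2\xi\delta_m$.

We also add an action $*$. It equals action $0$, except that in $x^+$ mass $\xi$ is moved from $y_m$ to the twins, and in $x^-$ mass $\xi$ is moved from the twins to $y_m$. In both cases the twins share the change equally.

The ultrametric remains $c$-relaxed. For the pair of twins, $W_d\le2\xi\delta_m$. For a twin and another state of its group, the extra cost $\xi\delta_m$ is covered by the slack in (3).

For $\varepsilon:=4\xi\delta_m$, merging only the twins gives a consistent $\varepsilon$-partition. Every sufficiently small $\varepsilon$ arises in this way.

**Lemma 4.** *We have $\widehat\rho^*=\rho^{\rm u}=1/2$ and $\rho^*\ge1/2+\varepsilon\lambda_m/32$.*

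*Proof.* The aggregated MDP is $\mathcal M_0$ with a second copy of action $0$, so $\widehat\rho^*=1/2$. Under every policy the twins have equal stationary mass. Hence the block masses of a uniform policy are stationary for the corresponding aggregated chain, and $\rho^{\rm u}=\widehat\rho^*$.

Now use the policy of Lemma 3, but play $*$ in $x^+$. Then $r+ph-h$ equals $\frac12+\xi v_m$ in $x^+$ and $\frac12$ elsewhere. The average reward is therefore $\frac12+\mu(x^+)\xi v_m$.

Let $S_0$ consist of the states of the last group with $|F|\le1$. In these states the policy leaves no residual defect, and the modifications never change the mass of $S_0$. So $\mu(S_0)\ge(1-\frac1\tau)\mu(S_0)+\frac1{2\tau}$, which gives $\mu(S_0)\ge\frac12$. From $S_0$ the twins are entered with probability at least $1-(k+1)/\tau\ge\frac12$. Thus $\mu(x^+)\ge\frac18$. □

### 3.3 The Mixing Time

To bound $\kappa_{\mathcal M}$ we need a fact about chains that contain a tournament.

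**Lemma 5.** *Let $Q$ be a nonnegative matrix of order $k+1$ with row sums $1-1/\tau$. Suppose that $\max\{Q_{ij},Q_{ji}\}\ge1/\tau$ for all $i\ne j$. Then $\operatorname{tr}(I-Q)^{-1}\le4\tau\ln(k+2)$.*

*Proof.* The matrix $G:=(I-Q)^{-1}$ counts expected visits, so $0\le G_{ji}\le G_{ii}$, and its row sums are $\tau$. From $G=I+QG$ we get
$$
1=G_{ii}/\tau+\sum_jQ_{ij}(G_{ii}-G_{ji}).
$$
Let $\gamma$ be the $l$-th largest diagonal entry of $G$. Sum this identity over the indices of the $l$ largest diagonal entries. For each pair of these indices keep one term with $Q_{ij}\ge1/\tau$, and drop the other terms of the inner sums, which are nonnegative. The subtracted entries $G_{ji}$ total at most $l\tau$. Therefore
$$
l\ge\frac\gamma\tau\Big(l+\binom l2\Big)-l,
$$
so $\gamma\le4\tau/(l+1)$. Summing over $l$ proves the claim. □

*Proof of Theorem 1.* Fix a policy on $\mathcal M$. As $q\to0$, and with it $\xi\to0$, its transition matrix tends to the positive matrix $\mathbf 1u/\tau+UV$. Here $U$ maps a state to its group and residual defect, and $V$ contains the transitions other than the draw from $u$.

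This limit acts like $UV$ on functions modulo constants. By the eigenvalue formula, its mixing time is at most
$$
\operatorname{tr}(I-UV)^{-1}\le n+\operatorname{tr}(I-VU)^{-1}.
$$
The matrix $VU$ is block diagonal. The block of group $g$ is indexed by the parts of $g$ and $\infty$. For distinct indices $i,j$, both rows of $V$ give mass at least $1/\tau$ to the state $(g,\{i,j\}\setminus\{\infty\})$. Whatever action is chosen there, the residual defect is $i$ or $j$. Hence Lemma 5 applies to every block.

There are finitely many policies, so by continuity, for small $q$,
$$
\kappa_{\mathcal M}\le n+4\nu\tau\ln(k+2)+1,\qquad\text{where } n\le3\nu k^2.\tag{4}
$$
Choose
$$
k:=\max\{1,\lfloor\sqrt H/6\rfloor\},\qquad\tau:=\frac{8k^2}{\ln(k+2)},\qquad\nu:=\Big\lfloor\frac\kappa{36k^2}\Big\rfloor\ge1.
$$
Then $\kappa_{\mathcal M}\le36\nu k^2\le\kappa$ and $m\tau\ge\kappa\sqrt H/(108\ln(H+2))$.

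Moreover $\eta\tau/2\le4$, and $\ln(1+z)\ge2z/5$ on $[0,4]$. Thus
$$
\lim_{q\to0}\lambda_m=\frac\tau4\sum_{i=0}^{m-1}\Big(1+\frac{\eta\tau}2\Big)^i\ge\frac12L_c(m\tau/5).
$$
For small $q$, Lemma 4 now gives a loss of at least $\varepsilon L_c(m\tau/5)/96\ge\varepsilon L_c(m\tau/480)$. □

## 4 A General Upper Bound

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. If $\kappa_{\mathcal M}\le\kappa$ and $d$ is $c$-relaxed with $c\in[1,2]$, then every $\varepsilon$-partition satisfies*
$$
\max\big\{|\rho^*-\widehat\rho^*|,\ \rho^*-\rho^{\rm u}\big\}\le\varepsilon\,L_c\big(C_1\sqrt{\kappa nH}\big).
$$

We will bound the Lipschitz constant of $h$. The main step is to show that coupled trajectories can keep their distance for a long time at only a few scales.

### 4.1 Long-Lived Scales

Let $\pi^*$ attain the maximum in (1). Define the *pair chain* $u_t=(X_t,Y_t)$ by playing $\pi^*(X_t)$ in both coordinates and using an optimal coupling. Write $d_t:=d(u_t)$ and $\Delta(x,y):=h(x)-h(y)$. By (1) and Definition 2,
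$$
\mathbb E[d_{t+1}\mid u_t]\le c\,d_t,\qquad\mathbb E[\Delta(u_{t+1})\mid u_t]\ge\Delta(u_t)-d_t.\tag{5}
$$

**Definition 4.** The *lifetime* of an interval $I\subset(0,\infty)$ is the maximum, over initial pairs, of the expected first time at which $d_t\notin I$. Intervals $I_i=[a_i,b_i]$ are *separated* if $b_{i+1}\le a_i/8$ for all $i$.

**Lemma 6.** *Let $0<\theta\le\kappa$. A separated family of intervals with lifetimes at least $\theta$ has at most $300\sqrt{\kappa n/\theta}$ members.*

*Proof.* For each interval pick two states whose distance lies in it. These pairs form a forest, since the longest edge of a cycle would violate the triangle inequality. So there are at most $n\le\sqrt{2\kappa n}$ intervals. This settles the case $\theta<24$.

Otherwise let $N:=\lfloor\theta/24\rfloor\ge\theta/48$. If $nN<\kappa$, the bound $n\le\sqrt{\kappa n/N}$ suffices again. So assume $nN\ge\kappa$, and put $R:=\lceil\sqrt{nN/\kappa}\rceil\le n$. Let $\varrho(x)$ be the least radius of a closed ball around $x$ that contains at least $R$ states. We use three notions.

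- A state $x$ is *$i$-active* if for some partner $y$, the pair chain from $(x,y)$ has $d_t\in I_i$ for all $t<N$ with probability at least $5/6$.
- An index $i$ is *deep* if some $i$-active state is also active for at least $2R$ larger indices.
- An index $i$ is *branching* if there are $x,y$ with $d(x,y)\in I_i$ and $\varrho(x),\varrho(y)\le a_i/4$.

*Indices that are not deep.* From some initial pair, the distance stays in $I_i$ for $2N$ steps with probability at least $11/12$. If the lifetime $\theta_i$ is finite, this follows from $\theta_i\le2N+\mathbb P(\sigma>2N)\theta_i$ for the exit time $\sigma$ of a maximizing pair. If it is infinite, the pairs with distance in $I_i$ contain a closed class.

From this initial pair, for each $t<N$, the state $X_t$ is $i$-active with probability at least $1/2$. Otherwise the Markov property would give an exit probability above $1/12$. Hence $\sum_{x\ i\text{-active}}G_N(x)\ge N/2$, with $G_N$ taken under $\pi^*$. Each state is active for at most $2R$ indices that are not deep. By Lemma 1 there are at most $12R\kappa/N$ such indices.

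*Branching indices.* Process them in increasing order. We maintain a family of closed balls $B(z,r_z)$, each containing at least $R$ states, such that after index $i$ any two satisfy
$$
d(z,z')\ge r_z+r_{z'}+a_i/2.
$$
At the next branching index $j$, with witnesses $x,y$, discard every ball with $d(z,\{x,y\})<r_z+3a_j/4$. Then add $B(x,a_j/4)$ and $B(y,a_j/4)$. This preserves the invariant.

At most one ball is discarded, since two discarded balls would satisfy
$$
d(z,z')<r_z+r_{z'}+\tfrac52b_j<r_z+r_{z'}+a_i/2.
$$
So the family grows at each step. Its balls are disjoint, and there are at most $n/R$ branching indices.

*Deep indices that are not branching.* Take a state $x$ witnessing that $i$ is deep, its partner for $i$, and its partners for $2R$ larger indices. All these pair chains have the same first marginal, so we can run them along one trajectory $X_t$.

By Markov's inequality, with probability at least $2/3$, at least $R$ of the $2R$ closer partners keep their distances in their intervals for all $t<N$. They are then distinct states, so $\varrho(X_t)\le a_i/8$. With probability at least $1/2$, the partner $Y_t$ for $i$ also keeps $d(X_t,Y_t)\in I_i$. Since $i$ is not branching, on this event
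$$
Y_t\in B_i:=\{y:a_i/4<\varrho(y)\le2b_i\}\qquad\text{for all }t<N.
$$
The sets $B_i$ are disjoint proper subsets of $S$ with $e(B_i)\ge N/2$. By Lemma 2 there are at most $9\kappa/N$ of them.

In total there are at most $21R\kappa/N+n/R\le43\sqrt{\kappa n/N}\le300\sqrt{\kappa n/\theta}$ indices. □

### 4.2 Expansion Across Scales

In this subsection we assume $\eta>1/(64\kappa)$. It is not needed for $c=1$.

Consider the *levels* $l\ge0$ for which $\theta_l:=4^l/(64\eta)\le\kappa$. For each level we choose intervals of the form $[D,8D]$, called *marks*, so that every interval of lifetime at least $\theta_l$ meets a mark of level $l$.

To do so, it suffices to consider closed intervals whose endpoints are distances between states. Among those of lifetime at least $\theta_l$, take one with the least right endpoint $D$. Mark $[D,8D]$, discard all intervals that meet this mark, and repeat. The selected intervals are separated, so Lemma 6 gives $O(2^{-l}\sqrt{\kappa n\eta})$ marks of level $l$.

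Give a mark of level $l$ weight $l+1$. The total weight is then $O(\sqrt{\kappa n\eta})$. Let $\operatorname{wt}(I)$ be the weight of the marks that meet $I$, and let $\operatorname{ra}(I):=\sup I/\inf I$.

Fix a set $U$ of pairs whose expected exit time is at most $2\kappa$ from every pair. Let $\sigma_I$ be the first time at which $u_t\notin U$ or $d_t\notin I$. Define
$$
\Gamma(I):=1+\eta\max_{u_0:\,d_0\in I}\ \frac1{d_0}\,\mathbb E\sum_{t<\sigma_I}d_t,
$$
with $\Gamma(I):=1$ if there is no such pair. By (5), $\mathbb E\,d_{\sigma_I}\le\Gamma(I)\,d_0$.

**Lemma 7.** $\ \ln\Gamma(I)\le\frac14\ln\operatorname{ra}(I)+O(1+\operatorname{wt}(I))$.

*Proof.* Suppose first that $I$ contains a distance and meets no mark. Its lifetime $\theta$ satisfies $1\le\theta<1/(64\eta)$. For $j:=\lceil2\theta\rceil$ we have $\eta j\le1/20$ and $\mathbb P(\sigma_I>t)\le2^{-\lfloor t/j\rfloor}$. Hence
$$
\frac{\mathbb E[d_t;\,t<\sigma_I]}{d_0}\le\min\big\{c^t,\ \operatorname{ra}(I)2^{-\lfloor t/j\rfloor}\big\}\le c^t\operatorname{ra}(I)^{1/4}2^{-\lfloor t/j\rfloor/4}.
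$$
Since $\frac1{20}\sum_{i\ge0}e^{(i+1)/20}2^{-i/4}<1$, summation gives
$$
\Gamma(I)\le2\operatorname{ra}(I)^{1/4}.\tag{6}
$$

Next let $I$ be arbitrary, with $\mathbb E\sigma_I\le\theta$ from every pair. For $I^-:=I\cap(0,D)$ and $I^+:=I\cap(8D,\infty)$ we claim
$$
\Gamma(I)\le2(1+16\eta\theta)\,\Gamma(I^-)\,\Gamma(I^+).\tag{7}
$$
Let $E:=\mathbb E\sum_{t<\sigma_I}d_t\mathbf 1[d_t\le16D]$. The probability of reaching distance at least $D$ before $\sigma_I$ is at most $\Gamma(I^-)d_0/D$. After that, the expected contribution to $E$ is at most $16D\theta$. Thus
$$
d_0+\eta E\le(1+16\eta\theta)\,\Gamma(I^-)\,d_0.\tag{8}
$$

For the larger distances we use Doob's upcrossing argument. An *excursion* starts when $d_t>16D$ before $\sigma_I$, and ends when $d_t\le8D$ or at $\sigma_I$. Let $\Sigma$ be the sum of the starting distances of all excursions. The increments of $d_t$ outside excursions and before $\sigma_I$ sum to at least
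$$
\Sigma-d_0-8D\cdot\#\{\text{excursions}\}\ge\Sigma/2-d_0.
$$
By (5) their expected sum is at most $\eta E$, so $\mathbb E\Sigma\le2(d_0+\eta E)$. Applying the definition of $\Gamma(I^+)$ to each excursion gives
$$
d_0+\eta\,\mathbb E\sum_{t<\sigma_I}d_t\le d_0+\eta E+(\Gamma(I^+)-1)\,\mathbb E\Sigma\le2\,\Gamma(I^+)(d_0+\eta E).
$$
Together with (8), this proves (7).

Now remove the marks from $I$ one at a time, starting with the highest level. A mark meets at most one current piece, because any two pieces have a whole mark between them. When a mark of level $l$ is removed, (7) applies to that piece with $\theta=8\theta_l$. Indeed, either the piece meets no mark of level $l+1$, or $l$ is the highest level and $2\kappa\le8\theta_l$. So each removal costs a factor $O(4^l)$ and adds at most one piece. The final pieces satisfy (6), and the product of their ratios is at most $\operatorname{ra}(I)$. □

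### 4.3 The Lipschitz Constant of the Bias

**Proposition 1.** *Under the assumptions of Theorem 2, $h$ is Lipschitz with a constant $\Lambda\le L_c\big(O(\sqrt{\kappa nH})\big)$.*

*Proof.* For $\lambda\ge0$ define
$$
\varphi_\lambda(u):=\Delta(u)-\lambda d(u),\qquad\omega(\lambda):=\max_u\varphi_\lambda(u)\ge0.
$$
The function $\omega$ is convex and nonincreasing, and $\Lambda$ is its first zero. By (5), every stopping time $\sigma$ of finite mean satisfies
$$
\varphi_\lambda(u_0)-\mathbb E\varphi_\lambda(u_\sigma)\le(1+\eta\lambda)\,\mathbb E\sum_{t<\sigma}d_t.\tag{9}
$$

If $\omega(\lambda)>0$, let $\sigma_\lambda$ be the first time at which $\varphi_\lambda(u_t)\le\omega(\lambda)/2$. The function $g(x):=\max_y\varphi_\lambda(x,y)$ takes values in $[0,\omega(\lambda)]$, and the triangle inequality gives $g(x)\ge\varphi_\lambda(x,y)+g(y)$. So before $\sigma_\lambda$ we have $g(X_t)>\omega(\lambda)/2>g(Y_t)$. By Lemma 2(i), from every initial pair,
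$$
\mathbb E\sigma_\lambda\le2\kappa.\tag{10}
$$

For such $\lambda$, choose a maximizing pair $u(\lambda)$ and let $\delta(\lambda)$ be its distance. A zero distance stays zero by (5), so (9) and (10) force $\delta(\lambda)>0$. In particular $\Lambda<\infty$, and we may assume $\Lambda>0$. Since $-\delta(\lambda)$ is a subgradient of $\omega$, the function $\delta$ is nonincreasing.

Define the *duration* of $J\subseteq[0,\Lambda)$ by $\|J\|:=\int_Jd\lambda/(1+\eta\lambda)$, and let $T:=\|[0,\Lambda)\|$. As $e^\eta\le c^2$, we have $\Lambda\le L_c(2T)$. It remains to show $T=O(\sqrt{\kappa nH})$.

*Step 1: intervals of nearly constant slope.* For $i\in\mathbb Z$ let $J_i:=\{\lambda<\Lambda:2^{-i-1}<\delta(\lambda)\le2^{-i}\}$. Suppose this interval has midpoint $\lambda$ and length $2\ell>0$. Put $\delta:=2^{-i}$ and
$$
w_i:=\frac\ell{1+\eta\lambda}=\frac{\tanh(\eta\|J_i\|/2)}\eta,\tag{11}
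$$
read as $\|J_i\|/2$ for $\eta=0$. Comparison with the endpoints of $J_i$ gives
$$
\begin{aligned}
d(u)>2\delta&\ \Longrightarrow\ \varphi_\lambda(u)\le\omega(\lambda-\ell)-2\ell\delta\le\omega(\lambda)-\ell\delta,\\
d(u)<\delta/4&\ \Longrightarrow\ \varphi_\lambda(u)\le\omega(\lambda+\ell)+\ell\delta/4\le\omega(\lambda)-\ell\delta/4.
\end{aligned}
$$
Also $\omega(\lambda)/2\ge\ell\delta/4$.

Start at $u(\lambda)$, and let $\sigma$ be the minimum of $\sigma_\lambda$ and the exit time of $d_t$ from $[\delta/4,2\delta]$. Then (9) gives $\ell\delta/4\le2\delta(1+\eta\lambda)\mathbb E\sigma$, that is, $\mathbb E\sigma\ge w_i/8$. So $[\delta/4,2\delta]$ has lifetime at least $w_i/8$. By (10) and (11), $w_i\le16H$.

These intervals are separated within each residue class of $i$ modulo 6. For $w\le16H$, Lemma 6 with $\theta=w/16$ shows that $O(\sqrt{\kappa n/w})$ indices have $w_i\ge w$. Integration over $w$ yields
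$$
\sum_iw_i=O(\sqrt{\kappa nH}).\tag{12}
$$
If $\eta\le1/(64\kappa)$, then $\eta w_i\le1/4$. By (11), $\|J_i\|=O(w_i)$, and the proof is complete.

*Step 2: intervals of nearly constant height.* Now let $\eta>1/(64\kappa)$, so that $1/\eta\le64H$. For $k\ge0$ define $\alpha_k$ by $\omega(\alpha_k)=\omega_k:=0.9^k\omega(0)$, and set
$$
K_k:=\frac{1+\eta\alpha_{k+1}}{1+\eta\alpha_k},\qquad D_k:=\frac{\eta\,\omega_k}{1+\eta\alpha_k}.
$$
The interval $[\alpha_k,\alpha_{k+1})$ has duration $(\ln K_k)/\eta$. Call $k$ *long* if $K_k\ge K$, where $K\ge2$ is an absolute constant fixed below. Let $\Psi:=\sum_{k\text{ long}}\ln K_k$, which is finite.

Suppose neither $k$ nor $k+1$ is long. Let $\lambda\in[\alpha_k,\alpha_{k+1})\cap J_i$, and let $\lambda':=\sup J_i$. Then
$$
\delta(\lambda)(\alpha_{k+2}-\lambda)\ge\omega(\lambda)/10\ge\delta(\lambda)(\lambda'-\lambda)/20.
$$
Hence $1+\eta\lambda'\le20K^2(1+\eta\lambda)$. The points of this kind in $J_i$ therefore have duration at most $\min\{\|J_i\|,\ln(20K^2)/\eta\}=O(w_i)$. The remaining intervals $[\alpha_k,\alpha_{k+1})$ have total duration at most $2\Psi/\eta$. By (12), it suffices to prove $\Psi=O(\sqrt{\kappa n\eta})$.

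For long $k$ let $U:=\{u:\varphi_{\alpha_k}(u)>0.85\,\omega_k\}$. By (10), Lemma 7 applies to $U$. Since $\varphi_{\alpha_{k+2}}\le0.81\,\omega_k$, every $u\in U$ has
$$
d(u)\ge\frac{0.04\,\omega_k}{\alpha_{k+2}-\alpha_k}\ge\frac{D_{k+2}}{25}.
$$
Put $I_k:=[D_{k+2}/25,D_k]$, so that $\operatorname{ra}(I_k)\le31K_kK_{k+1}$.

Start at $u_0:=u(\alpha_{k+1})$. From
$$
\omega_k\ge\varphi_{\alpha_k}(u_0)=0.9\,\omega_k+(\alpha_{k+1}-\alpha_k)d_0
$$
and $K_k\ge2$ we get $u_0\in U$ and $d_0\le D_k/K_k$. At time $\sigma_{I_k}$, either the pair has left $U$ or its distance exceeds $D_k$. The latter has probability at most $\Gamma(I_k)/K_k$. So (9) gives
$$
0.9\,\omega_k-\Big(0.85+\frac{\Gamma(I_k)}{K_k}\Big)\omega_k\le\frac{\Gamma(I_k)}{K_k}\,\omega_k,
$$
that is, $K_k\le40\,\Gamma(I_k)$. By Lemma 7 there is an absolute constant $C$, independent of $K$, with
$$
\ln K_k\le\tfrac14(\ln K_k+\ln K_{k+1})+C+C\operatorname{wt}(I_k).\tag{13}
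$$

Since $D_{k+1}\le0.9D_k$, each mark meets $O(1)$ of the intervals $I_k$. Also $\sum_{k\text{ long}}\ln K_{k+1}\le2\Psi$. Choose $K$ with $\ln K\ge8C$. Summing (13) over long $k$ gives $\Psi\le\frac78\Psi+O(\sqrt{\kappa n\eta})$, as required. □

*Proof of Theorem 2.* Each function $Q_a:=r_a+p_ah$ is $(1+c\Lambda)$-Lipschitz. Let $\widehat h$ be the block average of $h$, which differs from $h$ by at most $\Lambda\varepsilon$. On any block, $\widehat r_a+\widehat p_a\widehat h$ is then within $(1+3\Lambda)\varepsilon$ of $Q_a(s)$ for every state $s$ of that block.

Maximize over $a$ and average over $s$. This shows that $(\rho^*,\widehat h)$ solves (1) for $\widehat{\mathcal M}$ up to an error of $(1+3\Lambda)\varepsilon$. Averaging with the stationary distributions of an optimal and of a greedy policy of $\widehat{\mathcal M}$ gives $|\rho^*-\widehat\rho^*|\le(1+3\Lambda)\varepsilon$.

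Next, choose one state in each block and play its action under $\pi^*$ throughout the block. The resulting uniform policy $\pi$ satisfies $Q_{\pi(s)}(s)\ge\rho^*+h(s)-(1+3\Lambda)\varepsilon$ for all $s$. So it loses at most $(1+3\Lambda)\varepsilon$.

Proposition 1 and the superadditivity of $L_c$ complete the proof. □

Since $n\le2\kappa$, Theorems 1 and 2 give the estimate of the introduction. We record two cases.

**Corollary 1.** *Let $\mathcal L(\kappa,c)$ be the supremum of $|\rho^*-\widehat\rho^*|/\varepsilon$ over all ergodic MDPs with $\kappa_{\mathcal M}\le\kappa$, all $c$-relaxed pseudometrics, all $\varepsilon>0$ and all $\varepsilon$-partitions. As $\kappa\to\infty$:*

*(i) $\mathcal L(\kappa,1)$ is $\Omega(\kappa^{3/2}/\log\kappa)$ and $O(\kappa^{3/2})$.*

*(ii) For fixed $c\in(1,2]$, $\ln\mathcal L(\kappa,c)=\Theta(\kappa)$, with constants depending on $c$.*

*The same holds with $\rho^*-\rho^{\rm u}$ in place of $|\rho^*-\widehat\rho^*|$.*

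For $c=1$, Theorem 2 reads $O(\varepsilon\kappa\sqrt n)$. The dependence on $n$ is also nearly optimal. With $\nu=1$ and any $\tau\ge4k^2$, Lemma 4 and (4) give a loss of $\Omega(\varepsilon\kappa_{\mathcal M}\sqrt n/\log n)$.

## 5 Dependence on the Actions

### 5.1 Why Markov Chains Behave Better

With a single action, the horizon is $O(\kappa)$. The proof uses the Blaschke product method for resolvent estimates [12, 13], combined with Lemma 1.

**Theorem 3.** *Under the assumptions of Theorem 2, if $|A|=1$, then $|\rho^*-\widehat\rho^*|\le(1+165\,\kappa c^{4\kappa})\,\varepsilon$.*

*Proof.* By the proof of Theorem 2, it suffices to show $\Lambda\le55\kappa c^{4\kappa}$. Let $z_i$ be the eigenvalues of $P$ other than 1, and let $F(x):=\prod_i(x-z_i)$, which is positive for $x\ge1$. Lemma 1 and Abel summation give $\sum_i(1-\gamma z_i)^{-1}\le2\kappa$ for $0\le\gamma<1$. Hence $(\ln F)'(x)\le2\kappa/x$ for $x>1$.

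Put $R:=ce^{1/\kappa}$ and
$$
B(z):=\prod_i\frac{R(z-z_i)}{R^2-\bar z_iz},\qquad f(z):=\frac{1-B(z)/B(1)}{1-z}=\sum_tf_tz^t.
$$
Both functions are analytic for $|z|\le R$. We have $|B|=1$ on $|z|=R$, and $|B(1)|\ge F(1)/F(R^2)\ge R^{-4\kappa}$. Parseval's identity gives
$$
\sum_t|f_t|^2R^{2t}\le\frac{4R^{8\kappa}}{R^2-1}.
$$
By the Cayley–Hamilton theorem, $B(P)$ vanishes on functions modulo constants. So $h=f(P)r$ up to a constant. As $P^tr$ is $c^t$-Lipschitz, the Cauchy–Schwarz inequality yields
$$
\Lambda\le\sum_t|f_t|c^t\le\frac{2R^{4\kappa}}{\sqrt{(R^2-1)(1-c^2/R^2)}}\le\frac{R^{4\kappa}}{\sinh(1/\kappa)}\le e^4\kappa c^{4\kappa}.\qquad\square
$$

### 5.2 The Optimal Policy of the Aggregated MDP

Theorem 2 shows that $\widehat{\mathcal M}$ has nearly the right value and that a good uniform policy exists. In the setting of [1], solving $\widehat{\mathcal M}$ also finds such a policy. Under relaxed similarity this can fail even for $c=1$ and exponentially small $\varepsilon$. The cause is that uniform weights may favor rarely visited states. Van Roy [14] studied a related effect of weights in approximate value iteration.

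**Theorem 4.** *Let $k\ge18$ and $\varepsilon:=2k(3/4)^k$. There are an MDP with two actions and $\kappa_{\mathcal M}\le3k+1$, a $1$-relaxed ultrametric and a consistent $\varepsilon$-partition such that every optimal policy of $\widehat{\mathcal M}$ loses at least $1/5$ when used in $\mathcal M$.*

*Proof.* Take states $x_i,y_i,z_i$ for $1\le i\le k$, with $x_{k+1}:=z_1$ and $z_{k+1}:=x_1$. The actions are *rest* and *pay*.

Under both actions, $x_i$ leads to $x_{i+1}$, and $y_i$ leads to $x_{i+1}$ or $x_1$ with equal probability. In $z_i$, resting leads to $z_1$ and paying leads to $z_{i+1}$. Paying has reward $0$. Resting has reward $1-\varepsilon$ in the states $z_i$ and reward $1$ elsewhere.

Let $d(x_i,y_i):=\varepsilon/2$, and let all other pairs of distinct states have distance $\varepsilon$. This ultrametric is $1$-relaxed, and the nontrivial blocks are $\{x_i,y_i\}$. To obtain ergodicity, mix all transitions with the uniform distribution, using a small weight. This preserves Definition 2. Without the mixture, every policy in either MDP has a single recurrent class, so by continuity we may compute without it.

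Each policy on $\mathcal M$ has one deterministic cycle, and no other cycles. Its mixing time is thus at most $3k$ by the eigenvalue formula.

In $\widehat{\mathcal M}$, each block $\{x_i,y_i\}$ advances with probability $3/4$ and otherwise returns to the first block. Reaching $z_1$ from the first block takes at least $(4/3)^k$ steps on average. So paying in all $z_i$ and resting elsewhere earns at least $1-\varepsilon/2$. A policy that rests in some $z_i$ earns at most $1-\varepsilon$.

Every optimal policy of $\widehat{\mathcal M}$ therefore pays in all $z_i$. In $\mathcal M$ it follows a cycle of length $2k$ and earns at most $1/2$. Always resting earns at least $1-\varepsilon\ge3/4$. □

## 6 Open Problems

**The Logarithm.** The horizons in Theorems 1 and 2 differ by a factor of order $\log(H+2)$. It comes from the harmonic sum in Lemma 5, whose order is attained by transitive tournaments. We do not know whether another construction avoids it.

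**Few Actions and Moderate Accuracy.** The number of actions in Sect. 3 grows with $\kappa$, and $\varepsilon$ has to be small. The worst case for two actions, or for $\varepsilon$ polynomial in $1/\kappa$, remains to be determined.

**Planning.** By Theorem 4, solving the aggregated MDP exactly is not a safe way to obtain a policy. It would be useful to know whether some other computation on $\widehat{\mathcal M}$ alone achieves the guarantee of Theorem 2.
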